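# How many linear regions do Graph Neural Networks have? The degree counts once per round

Claude

*Autonomous unpublished manuscript*

## Abstract

A message passing neural network (MPNN) with ReLU activations computes a piecewise linear map of the node features. Pham and Garg gave general lower and upper bounds on its number of linear regions. Their lower bound does not grow with the number of nodes, while their upper bound can be exponential in the number of edges.

We determine the order of growth. On any $\Delta$-regular graph with $n$ nodes and $d$ features per node, the maximum for $T$ rounds is $(\Delta^T\prod_l w_l)^{nd}$, where the $w_l\ge 10d$ are the widths of the nonlinear layers. For fixed $d$, the base is correct up to a constant per layer and a factor $O(\log^2\Delta)$ per max aggregation. On irregular graphs, the geometric and arithmetic means of the degrees replace $\Delta$ in the lower and upper bounds. Thus each round contributes one factor of the degree, whatever the depth of the message network, and for both sum and max. We also obtain a depth separation from graph convolutions and bounds for decision regions.

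## 1 Introduction

An MPNN [2] evaluates one small network on every edge of a graph and pools the results at the nodes. The size of this computation depends on the graph, but the number of parameters does not. It is natural to ask how much complexity the graph supplies.

Pham and Garg [1] studied this question through the *geometric complexity*, the maximum number of linear regions. Their lower bound [1, Theorem 3] raises the widths to the feature dimension of a single node, and gains one factor of the maximum degree $S$ per max aggregation. Their upper bound [1, Theorem 4] assumes integer weights and growing widths. It has the hidden dimensions in its exponents, and charges $\frac12(8S)^{D\tilde d}$ for a max over $\tilde d$ channels, where $D$ is the sum of the degrees. This gap leaves three questions: (a) can a network of fixed size exploit large degrees at all nodes and in all rounds, (b) does a deep message network exploit them repeatedly, and (c) does max exploit them more than sum?

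We show that the answers are yes, no, and no up to logarithmic factors. In particular, consider a fixed, sufficiently wide architecture with $T$ rounds. On $\Delta$-regular graphs its geometric complexity is
$$\Delta^{(1+o(1))\,ndT}\qquad(\Delta\to\infty),$$
uniformly over the graph and for either aggregation.

| Contribution | Result |
|---|---|
| Lower bound with one degree factor per node, feature and round | Theorem 1 |
| Upper bound with the same exponents, for real weights | Theorem 4 |
| Sharp order on regular and nearly regular graphs | Corollary 1 |
| Order of the logarithm on every graph, for bounded widths | Corollary 2 |
| A max is worth a sum and one more ReLU layer | Corollary 3 |
| Depth separation from GCN, GIN and feedforward networks | Corollary 4 |
| Number of decision regions | Proposition 5 |

Figure 1: **Summary of the results.**

### 1.1 Related work

**Linear regions of neural networks.** Lower bounds for feedforward networks (FNNs) come from folding with sawtooth functions [3, 4], which we also use. Upper bounds usually multiply counts over layers [5, 6], and sharp counts for a maxout layer are known [7]. For an unrolled MPNN, these results charge a factor $\Delta^{nd}$ for *every* hidden message layer and *every* max.

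Goujon et al. [8] bound arrangements of convex partitions. Applied to entire message networks, their theorem charges the degree only once for the messages. However, it replaces the product of the widths by the number of regions of a message network on its own input space, and a max still costs a second factor $\Delta^{nd}$. Our upper bound has the optimal exponents in the widths and the degree simultaneously.

**Graphs and weight sharing.** Besides [1], the closest work is that of Chen et al. [9] on graph convolutional networks (GCNs). Their lower bound has the rank of the adjacency matrix in the exponent, but no degree factor. Takai et al. [10] study permutation-invariant networks. Su and Liu [11] count the regions of hard attention in the space of one query, with the keys held fixed. In our setting all node features vary together. Grohe and Rosenbluth [12] compare messages that depend on both endpoints with sender-only messages, from a logical viewpoint.

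**Envelopes and random sampling.** Envelopes of piecewise linear functions [13] and overlays of envelopes [14, 15] have been studied in fixed dimension. Our dimension $nd$ exceeds the degree, so we need estimates that are uniform in the dimension. We obtain them by combining sampling in the style of Clarkson and Shor [16] with the standard lexicographic form of Helly's theorem [17].

## 2 Preliminaries

### 2.1 Message Passing Neural Networks

Fix a simple undirected graph $G=(V,E)$ with $n$ nodes, none of them isolated. The set $\mathrm{Ne}(v)$ consists of the neighbors of $v$. If the model *uses self-loops*, then $\mathrm{Ne}(v)$ also contains $v$, for every $v$. Put
$$A=\frac1n\sum_v(1+\deg v),\qquad \Gamma=\prod_v(1+\deg v)^{1/n}.$$
Then $2\le\Gamma\le A$, and there are $D=\sum_v|\mathrm{Ne}(v)|\le nA$ messages per round.

We use the model of [1], without edge features as in their region counts. The input is $x=(h_v^{(0)})_v\in\mathbb R^N$, where $h_v^{(0)}\in\mathbb R^d$ and $N=nd$. With $\sigma(s)=\max\{s,0\}$, round $t=1,\dots,T$ computes
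$$m_v^{(t)}=\phi_1^{(t)}\Big(\square^{(t)}_{u\in \mathrm{Ne}(v)}\phi_2^{(t)}\big(h_v^{(t-1)},h_u^{(t-1)}\big)\Big),$$
$$h_v^{(t)}=\sigma\big(W^{(t)}_{\rm self}h_v^{(t-1)}+W^{(t)}_{\rm neigh}m_v^{(t)}\big)\in\mathbb R^{d_t}.$$
Here $\phi_1^{(t)}$ and $\phi_2^{(t)}$ are ReLU FNNs with affine output layers, and $\phi_2^{(t)}$ has at least one hidden layer. Each $\square^{(t)}$ is sum or coordinate-wise max, and $T_{\max}$ rounds use max. The output is $\chi(x)=(h_v^{(T)})_v$.

The *nonlinear layers* are of two kinds.

- *Edge layers* are the hidden layers of the $\phi_2^{(t)}$ and the max operators. The width of a max is its number of channels.
- *Node layers* are the hidden layers of the $\phi_1^{(t)}$ and the updates.

Let $w_1,\dots,w_L$ be the widths of all nonlinear layers, and let $R$ be the number of edge layers. Note that $R\ge T$ and $L\ge2T$.

### 2.2 Linear regions and patterns

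The *linear degree* $\mathcal N(g)$ of a continuous piecewise linear map $g$ is the least number of connected sets that cover its domain and on each of which $g$ is affine. For a given graph and architecture, let
$$\mathcal N^*=\max_{\text{weights}}\mathcal N(\chi),\qquad \mathcal C=(\mathcal N^*)^{1/N}.$$
Thus $\mathcal C$ is the geometric complexity per input coordinate.

The *pattern* of an input records which ReLUs have a positive argument and which candidate wins each max. Ties go to the least index. The inputs with a given pattern form a convex set on which all activations are affine. Hence the number of patterns bounds the linear degree. We write $b(m)=\sum_{i=0}^N\binom mi$ and use the standard estimate
$$b(m)\le (ey)^N\qquad\text{whenever } y\ge\max\{1,m/N\}.\tag{1}$$

## 3 Geometric Complexity of ReLU MPNNs

Complete proofs are in the Appendix.

### 3.1 Lower bound

**Theorem 1** (Lower bound). *Suppose that every dimension in the architecture, other than the input dimension, is at least $10d$. If $T_{\max}>0$, suppose that self-loops are used. Then on every graph*
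$$\mathcal C\ \ge\ \max\Big\{1,\frac{\Gamma}{60}\Big\}^T\prod_{l=1}^L2\Big\lfloor\frac{w_l}{10d}\Big\rfloor\ \ge\ \Big(\frac\Gamma{60}\Big)^T\prod_{l=1}^L\frac{w_l}{10d}.\tag{2}$$
*Without self-loops, (2) holds with the max layers omitted from the products.*

A network of fixed size has too few units to place $\deg v$ separate folds at $v$. We let the neighbors supply the locations. Every node keeps its input as a nearly constant *label*, and the message from $u$ folds the signal of $v$ in a short window at the label of $u$. The number of folds is therefore multiplied by the number of distinct labels around $v$.

In the first round the signal and the label are the same number, so we gain the degree factor differently. One choice of weights works near many label vectors, one for each acyclic orientation of $G$. We show that these label vectors have, on average, enough distinct labels per neighborhood for the later rounds.

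### 3.2 Upper bound

We first bound the message step. The number of networks enters only once, however deep they are.

**Proposition 2** (Parallel networks). *Any $m$ ReLU FNNs on $\mathbb R^N$, each with hidden widths $w_1,\dots,w_r$, have at most $b(m)\prod_{l=1}^r(ew_l)^N$ joint patterns.*

Counting the winners of a max separately within each of these patterns would cost a second factor of order $(m/N)^N$. The next result reduces this cost to a logarithmic one.

**Proposition 3** (Parallel networks followed by max). *Suppose that the networks in Proposition 2 have $\nu$ affine outputs each. Split them into at most $N$ groups, and take the coordinate-wise max within each group. If $m\le2^kN$ for an integer $k\ge1$, then the number of patterns is at most*
$$\Big(32e\cdot2^k(k+1)^2\cdot e\nu\prod_{l=1}^r ew_l\Big)^N .$$

The proof discards networks at random, in two stages. A network first stops competing in the maxima, and only later is its activation pattern forgotten. The delay keeps the relevant cells convex, so Helly's theorem applies at each halving step.

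**Theorem 4** (Upper bound). *Suppose that $w_l\ge d$ for all $l$. For every graph and all real weights, with or without self-loops, $\chi$ has at most $\mathcal U^N$ patterns, where*
$$\mathcal U=(eA)^T\,\big(8\log_2 4A\big)^{2T_{\max}}\,d^{\,R-T}\prod_{l=1}^L\frac{ew_l}{d}.\tag{3}$$
*In particular, $\mathcal C\le\mathcal U$.*

In the following corollaries we assume the hypotheses of Theorem 1.

**Corollary 1** (Sharp order). *With an absolute implied constant,*
$$\frac{\log\mathcal N^*}{nd}=T\log A+\sum_{l=1}^L\log w_l+O\Big(L\log 2d+T\log\frac A\Gamma+T_{\max}\log\log_2 4A\Big).$$
*If $G$ is $\Delta$-regular, all rounds use sum, and each $\phi_2^{(t)}$ has one hidden layer, then*
$$78^{-L}\ \le\ \frac{\mathcal C}{(\Delta+1)^T\prod_l(w_l/d)}\ \le\ 5^L .$$

The ratio $A/\Gamma$ is bounded when the average degree is bounded, and also when the minimum degree is comparable to the average degree. For bounded widths we can dispense with this ratio.

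**Corollary 2** (Arbitrary graphs). *If all dimensions are at most $w$, then*
$$\frac{dT}3\sum_v\log(1+\deg v)\ \le\ \log\mathcal N^*\ \le\ wL\log_2(4w)\sum_v\log(1+\deg v).$$
*Thus $\log\mathcal N^*=\Theta\big(T\sum_v\log(1+\deg v)\big)$ on all graphs when $w$ and $L/T$ are bounded.*

**Remark 1.** Pham and Garg ask whether the Laplacian spectrum affects geometric complexity. To the precision of Corollary 1, it has no effect beyond the degrees. A $\Delta$-regular expander and a disjoint union of copies of $K_{\Delta+1}$ obey the same estimate.

### 3.3 Max versus sum

In isolation, sum is linear and max has many regions [1, Proposition 5]. Inside an MPNN, the message network already produces the degree factor, and the comparison changes.

**Corollary 3.** *Let $G$ be $\Delta$-regular. Replace each max over $\nu$ channels by a sum, and add a hidden layer of width $\nu$ to the corresponding $\phi_1^{(t)}$. Let $\mathcal C'$ be the complexity per coordinate of the new architecture. There is a constant $c$, depending only on $d$, such that*
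$$c^{-L}\ \le\ \mathcal C/\mathcal C'\ \le\ c^{L}\log_2^{2T_{\max}}(4\Delta+4).$$

## 4 Complexity tradeoffs

In GCN, GIN and GraphSAGE with mean aggregation (and no normalization of embeddings), every ReLU sits at a node. Such models must pay for the degree factor with depth or width.

**Corollary 4.** *On every graph there is a $T$-round sum-aggregation MPNN $\chi$ with $O(Td^2)$ parameters and the following property. Suppose that $\chi$ is computed by affine maps and $L'$ ReLU layers of at most $nw$ units each, where $w\ge d$. Then*
$$L'\log(ew/d)\ \ge\ T\log(\Gamma/60).$$

This applies to the three models above at width $w$, and to unrestricted FNNs of width $nw$. At bounded width $w$, they need $\Omega(T\log\Delta)$ layers on $\Delta$-regular graphs as $\Delta\to\infty$.

## 5 Decision boundary

The regions of Theorem 1 remain visible after a permutation-invariant readout. Consider a graph classifier with positive class $\{x:\sum_v\psi(h_v^{(T)})>0\}$, where $\psi$ has one hidden layer of $2d$ ReLUs.

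**Proposition 5** (Decision regions). *Under the hypotheses of Theorem 1, the maximum number of connected components of the positive class lies between*
$$\Big(\big(\Gamma/60\big)^T\prod_l\frac{w_l}{10d}\Big)^N\qquad\text{and}\qquad(2e\,\mathcal U)^N.$$

## Conclusion and Limitations

On regular graphs, each round of message passing multiplies the geometric complexity per input coordinate by the degree, and each nonlinear layer multiplies it by its width.

Apart from constants per layer, three gaps remain: the factor $\log^2 A$ for each max, the factor $d^{R-T}$, and the ratio $A/\Gamma$ on very irregular graphs. The lower bound uses messages that depend on both endpoints, so it does not cover sender-only max pooling. It also uses very large weights. Our results concern the maximum over all weights and make no claim about trained networks.

## References

[1] T. A. Pham and V. Garg. What do graph neural networks learn? Insights from tropical geometry. *NeurIPS*, 2024.

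[2] J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, and G. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.

[3] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

[4] M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

[5] T. Serra, C. Tjandraatmadja, and S. Ramalingam. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.

[6] L. Zhang, G. Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

[7] G. Montúfar, Y. Ren, and L. Zhang. Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. *SIAM J. Appl. Algebra Geom.* 6, 2022.

[8] A. Goujon, A. Etemadi, and M. Unser. On the number of regions of piecewise linear neural networks. *J. Comput. Appl. Math.* 441, 2024.

[9] H. Chen, Y. G. Wang, and H. Xiong. Lower and upper bounds for numbers of linear regions of graph convolutional networks. arXiv:2206.00228, 2022.

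[10] Y. Takai, A. Sannai, and M. Cordonnier. On the number of linear functions composing deep neural network. arXiv:2010.12125, 2020.

[11] Y. Su and Y. Liu. Geometric capacity of transformers: a tropical geometry perspective. arXiv:2604.14727, 2026.

[12] M. Grohe and E. Rosenbluth. Are targeted messages more effective? *LICS*, 2024.

[13] H. Edelsbrunner. The upper envelope of piecewise linear functions: tight bounds on the number of faces. *Discrete Comput. Geom.* 4, 1989.

[14] P. Agarwal, O. Schwarzkopf, and M. Sharir. The overlay of lower envelopes and its applications. *Discrete Comput. Geom.* 15, 1996.

[15] V. Koltun and M. Sharir. On overlays and minimization diagrams. *Discrete Comput. Geom.* 41, 2009.

[16] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[17] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

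[18] W. Goddard, C. Kenyon, V. King, and L. Schulman. Optimal randomized algorithms for local sorting and set-maxima. *SIAM J. Comput.* 22, 1993.

[19] D. Dhar. Self-organized critical state of sandpile automaton models. *Phys. Rev. Lett.* 64, 1990.

[20] W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly* 104, 1997.

[21] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

## Technical Appendix

### A Lower bound on geometric complexity

A *level function* is a map $f:V\to\{1,\dots,n\}$ such that adjacent nodes have different levels, and every $v$ with $f(v)>1$ has a neighbor of level $f(v)-1$. Let $k_v(f)$ be the number of distinct levels on $\mathrm{Ne}(v)$.

**Lemma 1.** $\displaystyle\sum_f\prod_vk_v(f)^{T-1}\ge\max\{1,\Gamma/60\}^{nT}$.

*Proof.* We first count level functions. Given an acyclic orientation, let $f(v)$ be the largest number of nodes on a directed path ending at $v$. This is a level function, and it determines the orientation.

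There are at least $(\Gamma/e)^n$ acyclic orientations. This bound is from [18], and we recall the argument. Add the nodes in some order, and let $p_v$ be the number of earlier neighbors of $v$. Inserting $v$ into a linear extension of the current orientation gives at least $1+p_v$ different acyclic extensions. So there are at least $\prod_v(1+p_v)$ acyclic orientations. For a uniformly random order, $p_v$ is uniform on $\{0,\dots,\deg v\}$. Since $j!\ge(j/e)^j$, we have $\mathbb E\log(1+p_v)\ge\log((1+\deg v)/e)$, and the bound follows.

Next we encode level functions, in the spirit of the burning algorithm [19]. Let $a_v(f)\in\{0,\dots,\deg v\}$ be the number of distinct levels below $f(v)$ among the neighbors of $v$. We claim that $f\mapsto(a_v(f))_v$ is injective.

Suppose that $f\ne f'$, and let $i$ be the first level at which their level sets differ. Say $f(v)=i<f'(v)$. The neighbors of $v$ have the same levels below $i$ under both functions. Under $f'$ there is also a neighbor of level $f'(v)-1\ge i$. Hence $a_v(f')>a_v(f)$, which proves the claim.

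Put $P(f)=\prod_v(1+a_v(f))$. By injectivity,
$$\sum_fP(f)^{-1/2}\le\prod_v\sum_{i=1}^{1+\deg v}i^{-1/2}\le(2\sqrt\Gamma)^n.$$
For a uniformly random level function, therefore, $\mathbb EP^{-1/2}\le(2e/\sqrt\Gamma)^n$. Jensen's inequality gives $\mathbb EP^{T-1}\ge(\Gamma/4e^2)^{n(T-1)}$. Since $k_v\ge\max\{1,a_v\}\ge(1+a_v)/2$, the sum in the lemma is at least
$$(\Gamma/e)^n(\Gamma/8e^2)^{n(T-1)}\ge(\Gamma/60)^{nT}.$$
It is also at least $1$. ∎

**Gadgets.** For an integer $q\ge1$, define
$$\tau_q(s)=2q\Big(\sigma(s)+2\sum_{i=1}^{2q-1}(-1)^i\sigma\big(s-\tfrac i{2q}\big)+\sigma(s-1)\Big),\tag{4}$$
$$\rho(s)=\sigma(s+1)-\sigma(s)-\sigma(s-1)+\sigma(s-2).$$
Both functions take values in $[0,1]$. The sawtooth $\tau_q$ vanishes outside $(0,1)$ and alternates between $0$ and $1$ at the points $i/2q$. The gate $\rho$ equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. Together they use $2q+3$ ReLUs.

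A *lap* of a continuous function is a compact interval whose endpoints are mapped to $0$ and $1$, in either order. The function *has $M$ laps in $I$* if $I$ contains $M$ laps with disjoint interiors. Thus $\tau_q$ has $2q$ laps in $[0,1]$, and $s\mapsto\mu s$ has one there if $\mu\ge1$.

Lap counts multiply: if $\theta$ has $M$ laps in $I$ and $\theta'$ has $M'$ laps in $[0,1]$, then $\theta'\circ\theta$ has $MM'$ laps in $I$. To see this, traverse a lap of $\theta$ from the endpoint with value $0$, and let $p(r)$ be the first point where $\theta=r$. Then $p$ is strictly monotone on $[0,1]$. It sends the endpoints of laps of $\theta'$ to endpoints of laps of $\theta'\circ\theta$.

**Proof of Theorem 1.** Put $q_l=\lfloor w_l/10d\rfloor\ge1$. We build a network with one input feature per node that uses at most $10q_l$ units in layer $l$. At the end we run $d$ copies in parallel. Below, $q$ denotes the parameter of the current layer, and $Q_t$ is the product of the numbers $2q_l$ over the nonlinear layers of round $t$.

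*Step 1: the network.* Let $\kappa=1$ if self-loops are used, and $\kappa=0$ otherwise. For $\lambda\in(0,\frac12]$ to be chosen later, set
$$\eta=\lambda^{n+1}/2,\qquad\delta=\lambda\eta .$$
Any two distinct numbers among $\lambda,\lambda^2,\dots,\lambda^{n+1}$ differ by at least $2\eta$.

We describe the computation for positive inputs $x\in\mathbb R^V$. One unit of each update copies the *label* $x_v$ through $W_{\rm self}$. Each node also has a *signal* $y_v^{(t)}$, which is an affine function of $h_v^{(t)}$. Initially $y_v^{(0)}=x_v$.

Write $s$ for the current signal of $v$, and $\xi_u$ for the label of $u\in\mathrm{Ne}(v)$. The message from $u$ has two affine *arguments* in the first round, and one in each later round:
$$\frac{s-\lambda\xi_u}\delta\ \text{ and }\ \frac{s-\lambda+\kappa\lambda(\xi_u-\lambda)}\delta\quad(t=1),\qquad\quad\frac{s-\xi_u}\eta\quad(t\ge2).\tag{5}$$
The round proceeds as follows. Each linear combination is absorbed into the next affine map.

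1. The first hidden layer of $\phi_2^{(t)}$ computes $z=\sum_\alpha\tau_q(\alpha)$ and $\gamma=\sum_\alpha\rho(\alpha)$, summing over the arguments $\alpha$.
2. Each further hidden layer of $\phi_2^{(t)}$ replaces $z$ by $\tau_q(z)$ and copies $\gamma\ge0$.
3. In a sum round, the message is $z$. In a max round, it is $(z-\frac i{2q}\gamma)_{i=0}^{2q}$, and the aggregated channels are combined with the coefficients in (4).
4. Each hidden layer of $\phi_1^{(t)}$, and then the update, applies its $\tau_q$ to the resulting scalar. A constant output coordinate of $\phi_1^{(t)}$ supplies the biases for the update.

No layer uses more than $4q+6\le10q$ units. Call the final scalar $\theta_{v,t}(s;\xi)$, and let the new signal be $3\theta_{v,t}-1$. Then, for positive $x$,
$$y_v^{(t)}=3\,\theta_{v,t}\big(y_v^{(t-1)};x\big)-1.\tag{6}$$

The scalar $\theta_{v,t}$ is a piecewise linear function of the arguments of the messages to $v$. This function does not involve $\lambda$. Let $K$ be a common Lipschitz constant for these finitely many functions in the maximum norm, and choose $\lambda$ with $K\lambda<\frac13$. Moving each label by at most $\delta$ moves each argument in (5) by at most $\lambda$. Hence, for all $s$,
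$$|\theta_{v,t}(s;\xi)-\theta_{v,t}(s;c)|<\tfrac13\qquad\text{if }\|\xi-c\|_\infty\le\delta.\tag{7}$$

*Step 2: ideal labels.* Fix a level function $f$, and take $\xi=c$, where $c_v=\lambda^{f(v)}$. In round $1$, give $v$ the single *window* $[c_v,c_v+\delta]$. In each later round, give it the $k_v(f)$ windows $[c',c'+\eta]$, where $c'$ ranges over the labels on $\mathrm{Ne}(v)$. The windows of a node in a given round are disjoint subsets of $[0,1]$. We claim that $\theta_{v,t}(\cdot\,;c)$ has $Q_t$ laps in each window.

Let $s$ lie in a window, at relative position $a\in[0,1]$. Each argument in (5) equals $a$ plus an offset. The three offsets are
$$\frac{c_v-\lambda c_u}{\delta},\qquad\frac{(c_v-\lambda)+\kappa(\lambda c_u-\lambda^2)}{\delta},\qquad\frac{c'-c_u}\eta .$$
Each is either zero or at least $2$ in absolute value. For the middle one, note that both summands are nonpositive. Call $u$ *selected* if one of its offsets is zero. The selected members of $\mathrm{Ne}(v)$ are:

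- those with label $c'$, if $t\ge2$;
- those of level $f(v)-1$, if $t=1$ and $f(v)>1$;
- all of them if $\kappa=0$, and $v$ alone if $\kappa=1$, if $t=1$ and $f(v)=1$.

In every case some member is selected, and a selected member has exactly one zero offset. With self-loops some member is also unselected, because the selected members share a level and $\mathrm{Ne}(v)$ contains at least two levels.

After the hidden layers of $\phi_2^{(t)}$, an unselected member has $z=\gamma=0$. All selected members have $\gamma=1$ and the same value $z$, obtained from $a$ by composing the sawtooth functions of those layers. A sum therefore returns $\mu z$, where $\mu\ge1$ is the number of selected members. A max returns $(\sigma(z-\frac i{2q}))_i$, which (4) turns into $\tau_q(z)$. The remaining layers apply their sawtooth functions. Since lap counts multiply, the claim follows.

If max is used without self-loops, we send only $z$. The max then returns $z$, and the claim holds with the max layer omitted from $Q_t$.

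*Step 3: actual labels.* Fix the laps provided by Step 2. An *itinerary* $\iota$ consists of a level function $f$ and, for each $v$ and $t$, one of these laps $I_{v,t}$. By Lemma 1, the number of itineraries is
$$M=\Big(\prod_tQ_t\Big)^n\sum_f\prod_vk_v(f)^{T-1}\ \ge\ \Big(\max\{1,\Gamma/60\}^T\prod_l2q_l\Big)^n.\tag{8}$$
Let $F(x)=(y_v^{(T)})_v$, and define
$$O_\iota=\big\{x:\ y_v^{(t-1)}(x)\in I_{v,t}\text{ for all }v,t,\ \text{ and }F(x)\in(0,1)^V\big\}.$$
We show that $F(O_\iota)=(0,1)^V$.

Fix $\zeta\in(0,1)^V$. On the box $\prod_{v,t}I_{v,t}$, with coordinates $s_{v,t}$, put $x=(s_{v,1})_v$ and $s_{v,T+1}=\zeta_v$. Define
$$g_{v,t}=3\,\theta_{v,t}(s_{v,t};x)-1-s_{v,t+1}.$$
Throughout the box, $x$ is positive and $\|x-c\|_\infty\le\delta$. By (7), the quantity $3\theta_{v,t}-1$ is less than $0$ when $s_{v,t}$ is one endpoint of $I_{v,t}$, and greater than $1$ when it is the other. Since $s_{v,t+1}\in[0,1]$, the function $g_{v,t}$ is negative on one of these two faces and positive on the other.

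The Poincaré–Miranda theorem [20] states that continuous functions on a box, one per coordinate, have a common zero if each has opposite signs on its own pair of faces. By (6), such a zero gives $x\in O_\iota$ with $F(x)=\zeta$.

The same strict inequalities show that, for $x\in O_\iota$, every $y_v^{(t-1)}(x)$ lies in the interior of $I_{v,t}$. Different level functions have disjoint first windows at some node. It follows that the sets $O_\iota$ are pairwise disjoint. They are also open, and relatively closed in $F^{-1}((0,1)^V)$.

*Step 4: counting regions.* Run one copy of this network on each of the $d$ features, and set all unused weights to zero. This fits because $10q_ld\le w_l$. The final signals form a map $\mathbf F:\mathbb R^N\to\mathbb R^N$ that is an affine function of $\chi$. Every point of $(0,1)^N$ has at least $M^d$ preimages under $\mathbf F$.

Cover $\mathbb R^N$ by $\mathcal N(\chi)$ sets on each of which $\mathbf F$ agrees with an affine map. Choose $\zeta\in(0,1)^N$ outside the images of those affine maps that are singular. Each set of the cover then contains at most one preimage of $\zeta$. So $\mathcal N(\chi)\ge M^d$, and (8) gives the first inequality in (2). The second follows from $2\lfloor y\rfloor\ge y$ for $y\ge1$. ∎

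### B Upper bound on geometric complexity

We begin with two standard facts, in forms that require no general position.

**Lemma 2.** *For $m$ affine functions $g_i$ on $\mathbb R^N$, the number of vectors $(\mathbf 1[g_i(x)>0])_i$ is at most the number of subfamilies with linearly independent gradients. In particular, it is at most $b(m)$.*

*Proof.* Pajor's lemma [21] states that a family of subsets of a finite set shatters at least as many sets as it has members. It therefore suffices to show that a subfamily with dependent gradients is not shattered.

Suppose that $\sum_i a_ig_i$ is constant, with some $a_i>0$. If $g_i>0$ exactly for the indices with $a_i>0$, then the constant is positive. If $g_i>0$ exactly for the indices with $a_i<0$, then it is nonpositive. These two patterns cannot both occur. ∎

**Lemma 3.** *Let $\Pi_i$, $i\in I$, be finitely many finite partitions of a convex set $\Omega\subseteq\mathbb R^N$ into convex sets. Call the tuple $\pi=(\pi_i)_{i\in I}$ of parts containing a point a pattern. Each pattern can be assigned a* basis *$\beta(\pi)\subseteq I$ of size at most $N$ with the following property. For every $I'\subseteq I$, restriction to $I'$ is injective on $\{\pi:\beta(\pi)\subseteq I'\}$.*

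*Proof.* Let $X$ contain one point for each pattern. For a convex set $C$, put $\hat C=\mathrm{conv}(X\cap C)\subseteq C$. Let $x(\pi,I')$ be the lexicographically least point of the nonempty compact set $\hat\Omega\cap\bigcap_{i\in I'}\hat\pi_i$. This point depends only on the restriction of $\pi$ to $I'$. Moreover, $x(\pi,I)$ determines $\pi$.

The set $Y=\{x\in\hat\Omega:x<_{\rm lex}x(\pi,I)\}$ is convex and misses $\bigcap_{i\in I}\hat\pi_i$. By Helly's theorem, some subfamily of at most $N+1$ of the sets $Y,\hat\pi_i$ has empty intersection. It contains $Y$, because the $\hat\pi_i$ have a common point. Let $\beta(\pi)$ index its other members. Then $x(\pi,I')=x(\pi,I)$ whenever $\beta(\pi)\subseteq I'$, and injectivity follows. ∎

For nonnegative integers $a_j$ we will also use
$$\sum_{|B|\le N}\ \prod_{j\in B}a_j\le b\Big(\sum_ja_j\Big).\tag{9}$$
Indeed, the left side counts the sets of size at most $N$ that take at most one element from each of a family of disjoint sets of sizes $a_j$.

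**Proof of Proposition 2.** The patterns of each network partition $\mathbb R^N$ into convex sets. By Lemma 3, a joint pattern is determined by its basis and its restriction to that basis. There are at most $b(m)$ bases. The networks of a basis together have at most $Nw_l$ units in layer $l$. Applying Lemma 2 one layer at a time, they have at most $\prod_lb(Nw_l)\le\prod_l(ew_l)^N$ joint patterns. ∎

**Proof of Proposition 3.** Let $J$ be the set of pairs (group, output channel), so that $|J|\le N\nu$. For $j\in J$, let $S_j\subseteq[m]$ be its group.

For $B\subseteq J$ and $U\subseteq H\subseteq[m]$, the *$(B,U,H)$-pattern* of a point records:

- the activation patterns of the networks in $H$;
- for each $j\in B$, the winner in channel $j$ among $S_j\cap U$, or "none" if this set is empty.

Let $p(B,U,H)$ be the number of such patterns. We must bound $p(J,[m],[m])$.

*Step 1: halving.* Toss an independent fair coin for each network, and set
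$$U'=\{i\in U:\text{heads}\},\qquad H'=U\cup\{i\in H\setminus U:\text{heads}\}.$$
We claim that
$$p(B,U,H)\le2^N\sum_{B'\subseteq B,\ |B'|\le N}\mathbb E\,p(B',U',H').\tag{10}$$

The activation patterns of the networks in $U$ divide $\mathbb R^N$ into convex cells. On such a cell $\Omega$ these networks are affine, so the winner of each $j\in B$ defines a convex partition of $\Omega$. Each network in $H\setminus U$ also defines a convex partition of $\Omega$. Apply Lemma 3 to these partitions, separately in each cell. Every $(B,U,H)$-pattern $\pi$ receives a basis consisting of sets $B_\pi\subseteq B$ and $H_\pi\subseteq H\setminus U$, with $|B_\pi|+|H_\pi|\le N$.

Say that $\pi$ *survives* if all networks in $H_\pi$, and all its winners for $j\in B_\pi$, get heads. This has probability at least $2^{-N}$.

Fix the coins and a set $B'$. Send each surviving $\pi$ with $B_\pi=B'$ to the $(B',U',H')$-pattern of a point that realizes $\pi$. The image determines the following data.

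- It determines the cell $\Omega$, because $U\subseteq H'$.
- It determines the winners of $\pi$ on $B'$, because they remain in $U'\subseteq U$ and hence still win.
- It determines the activation patterns on $H'\setminus U$, a set that contains $H_\pi$.

By Lemma 3 with $I'=B'\cup(H'\setminus U)$, the map is injective. So at most $\sum_{B'}p(B',U',H')$ patterns survive. Taking expectations proves (10).

*Step 2: iteration.* Apply (10) $k$ times with fresh coins, starting from $(J,[m],[m])$. This gives
$$p(J,[m],[m])\le2^{kN}\,\mathbb E\sum_{\substack{J\supseteq B_1\supseteq\dots\supseteq B_k\\|B_1|\le N}}p(B_k,U_k,H_k).$$
Here $U_k$ consists of the networks with no tails in $k$ tosses, and $H_k$ of those with at most one tail. Thus $X=|H_k|$ is binomial, with
$$\mathbb EX=m(k+1)2^{-k}\le(k+1)N.$$

Put $W=\prod_{l=1}^r ew_l$. By Proposition 2,
$$p(B_k,U_k,H_k)\le b(X)\,W^N\prod_{j\in B_k}\max\{1,|S_j\cap U_k|\}.$$
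A chain is specified by $B_1$ and, for each $j\in B_1$, the last index $i$ with $j\in B_i$. So the sum over chains of the last product is at most
$$\sum_{|B_1|\le N}\ \prod_{j\in B_1}\big(k+|S_j\cap U_k|\big)\le b(kN\nu+\nu X).$$
Here we used (9) and $\sum_j|S_j\cap U_k|=\nu|U_k|\le\nu X$. By (1),
$$b(X)\,b(kN\nu+\nu X)\le(e^2\nu)^N\Big(k+1+\frac XN\Big)^{2N}\le\big(e^2\nu(k+1)^2\big)^Ne^{2X/(k+1)}.$$
Finally, $s=2/(k+1)$ is at most $1$, so $e^s-1\le(e-1)s$. Hence
$$\mathbb Ee^{sX}\le\exp\big((e^s-1)\mathbb EX\big)\le e^{2(e-1)N}\le32^N.$$
Combining these estimates gives $p(J,[m],[m])\le\big(32e^2\,2^k(k+1)^2\nu W\big)^N$. ∎

**Proof of Theorem 4.** Fix the pattern of all layers before a given block of layers. The input to the block then agrees with an affine function of $x\in\mathbb R^N$. We count the patterns of the block using this affine function on all of $\mathbb R^N$, and multiply over blocks.

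A node layer of width $w$ contributes at most $b(nw)\le(ew/d)^N$, by Lemma 2.

Treat the $R_t$ edge layers of round $t$ as one block. Let $Z_t$ be the product of $ew_l/d$ over these layers. We claim that the block contributes at most the $N$-th power of
$$eA\,d^{R_t-1}Z_t\quad\text{for sum},\qquad eA\,(8\log_24A)^2\,d^{R_t-1}Z_t\quad\text{for max}.\tag{11}$$

Suppose first that $A\le d$. A hidden message layer of width $w$ contributes at most $b(Dw)\le(eAw/d)^N$. Once those patterns are fixed, the winners of a max define convex partitions. By Lemma 3 and (9), a max of width $w$ also contributes at most $b(Dw)$. The total is at most $(A^{R_t}Z_t)^N$, which is within (11).

Suppose now that $A>d$. For sum, apply Proposition 2 to the $D$ message networks, and use $b(D)\le(eA/d)^N$. For max, apply Proposition 3 with one group per node and $k=\lceil\log_2(A/d)\rceil\ge1$. Then $D\le2^kN$, $2^k\le2A/d$ and $k+1\le\log_24A$. Both cases give (11).

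Multiplying over all blocks gives (3). ∎

### C Consequences

**Proof of Corollaries 1 and 3.** The first statement of Corollary 1 follows by taking logarithms in (2) and (3). For the second, we have $A=\Gamma=\Delta+1$ and $R=T\le L/2$. The constants follow from $10\sqrt{60}<78$ and $e^{3/2}<5$.

The two architectures in Corollary 3 have the same list of widths $w_l$. Apply (2) and (3) to each. ∎

**Proof of Corollary 2.** Since $L\ge2T$, the first inequality in (2) gives
$$\mathcal C\ge\max\{4,\Gamma/15\}^T\ge\Gamma^{T/3}.$$
This is the lower bound, because $n\log\Gamma=\sum_v\log(1+\deg v)$.

For the upper bound, count the patterns of each round as a function of its own input $(h_v)_v$. Consider a hidden message layer, with the patterns of the preceding message layers fixed. Its pre-activations are affine, and at most $(2\deg v+1)w$ of them involve any given coordinate of $h_v$.

A subfamily with independent gradients has a nonzero maximal minor. Its members can therefore be matched to distinct coordinates that they involve. By Lemma 2, the layer has at most
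$$\prod_v\big(1+(2\deg v+1)w\big)^w\le(2w\Gamma)^{nw}$$
patterns. A max has at most $\prod_v|\mathrm{Ne}(v)|^w\le\Gamma^{nw}$ patterns, and a node layer has at most $2^{nw}$. Thus $\mathcal N^*\le(2w\Gamma)^{nwL}$. Since $\Gamma\ge2$, we have $2w\Gamma\le\Gamma^{\log_24w}$. ∎

**Proof of Corollary 4.** Use Theorem 1 with all dimensions after the input equal to $10d$, one hidden layer in each $\phi_2^{(t)}$, and none in $\phi_1^{(t)}$. This gives $\mathcal N(\chi)\ge(\Gamma/60)^{TN}$. By Lemma 2, the competing network has at most $b(nw)^{L'}\le(ew/d)^{NL'}$ patterns. ∎

**Proof of Proposition 5.** The readout adds a layer of $2N$ ReLUs, so the classifier has at most $(2e\,\mathcal U)^N$ patterns. The inputs with a given pattern meet the positive class in a convex set. This proves the upper bound.

For the lower bound, take the network of Theorem 1. Let $y_1,\dots,y_d$ be the final signals of a node, and set
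$$\psi=\frac1{2n}-\sum_{i=1}^d\Big|y_i-\frac12\Big|.$$
The positive class is $\mathbf F^{-1}(Z)$, where $Z\subseteq(0,1)^N$ is the open $\ell_1$-ball of radius $\frac12$ about the center of the cube.

By Step 3 of the proof of Theorem 1, the $M^d$ sets $O_{\iota_1}\times\dots\times O_{\iota_d}$ are pairwise disjoint. Each is open and relatively closed in $\mathbf F^{-1}((0,1)^N)$, and each is mapped onto $(0,1)^N$. Each therefore contains a connected component of the positive class, and (8) completes the proof. ∎
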